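# RANDOM METHODS FOR IDENTIFYING NEARLY SUFFICIENT SETS OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex region $S\subset\mathbb R^n$ is given by an interior point and a routine that reports the constraint struck by a ray. The constraints may be nonlinear or too many to list. Measure the error of a polytope $P\supseteq S$ by $\ln(\operatorname{vol}P/\operatorname{vol}S)$. Let $\Delta_\ell$ be the least error attainable with $\ell$ facets, and assume $\Delta_\ell\le 1$.

For $\delta,\gamma\in(0,1]$ we show that rays aimed at averages of $O(\delta^{-2}\ln n)$ random points identify, with high probability, $O(\ell\ln(nR/\gamma))$ constraints whose error is at most $(1+\delta)\Delta_\ell+\gamma$. Here $R$ is the ratio of the radii of given concentric outer and inner balls. Nothing is assumed about facet sizes. The number of rays and real arithmetic operations is $(\ell/\gamma)^{O(\delta^{-2}\ln n)}$, apart from a factor polylogarithmic in $R$.

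The exponent is of the best possible order. For large $n$, small $\delta=\gamma$ and $4n\le\ell\le\exp(\delta^2\sqrt n)$, every method that attains this error with at most $\ell^2$ inequalities needs $\ell^{\Omega(\delta^{-2}\ln n)}$ queries. Without averaging, the method runs in polynomial time and loses a factor $n+1$, provided $(n+1)\Delta_\ell\le2$. Every polynomial-time guarantee of this form must lose a power of $n$.

## 1. INTRODUCTION

There are two established ways to separate the necessary constraints of a system from the redundant ones. The first solves linear programs (see Karwan, Lotfi, Telgen and Zionts [1983], and Clarkson [1994] for an output-sensitive form). It requires a list of the constraints, and it retains every facet, however little that facet matters. The second, due to Boneh and Golan [1979] and Smith and Telgen [1981] and developed by Berbee et al. [1987], records the constraints struck by random rays. It requires only that rays can be traced. The stopping rule of Smith and Telgen, however, depends on the probability of striking the least visible facet.

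Smith and Telgen propose to discard the constraints that were never struck and to optimize over the others. This raises a question that their analysis does not address. *If a few inequalities describe the region almost exactly, how many rays are needed to find such a description?* The question makes sense even when there are exponentially many facets, or none at all.

Polytopes that approximate a given convex body with nearly the least number of facets can be computed by covering methods (Clarkson [1993], Brönnimann and Goodrich [1995]). Arya, da Fonseca and Mount [2023] give shape-sensitive bounds on that number. These works treat the dimension as a constant, and the algorithms are exponential in it. In high dimension, Klivans, O'Donnell and Servedio [2008] learn intersections of halfspaces under Gaussian measure in quasi-polynomial time, but their output is a polynomial threshold function rather than a system of valid inequalities. We know of no earlier method, subexponential in the dimension, that competes in volume with the best circumscribed polytope of an arbitrary convex body.

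Here we give such a method, for bodies whose best polytope has at most $e$ times their volume. It aims each ray at the average of several random points of the current relaxation. It comes within a factor $1+\delta$ of the best error with $\ell$ facets, up to an additive tolerance, and uses a logarithmic factor more constraints. We also prove a matching lower bound. In the parameter range stated in the abstract, the number of rays required is therefore
$$\ell^{\,\Theta(\delta^{-2}\ln n)}.$$

Several ideas are borrowed. Shooting at an infeasible point to obtain a new facet appears in Clarkson [1994]. Cutting at an average of random points appears in Bertsimas and Vempala [2004]. Waiting until a whole sample falls in one unknown cluster appears in Inaba, Katoh and Imai [1994]. Caps of equal volume are used by Bárány and Larman [1988], and hidden random index sets are a familiar source of oracle lower bounds (e.g., Svitkina and Fleischer [2011]). The analytic input consists of three recent inequalities for log-concave measures, stated as (F2)–(F4) below.

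Section 2 states the method and analyzes it. The main step is Theorem 2, which shows that an average falls in certain sets of exponentially small volume with quasi-polynomially small probability. Section 3 constructs test problems that are hard for every method. The conclusion lists applications and what remains open.

## 2. THE METHOD AND ITS PROBABILISTIC ANALYSIS

Let $n\ge2$ and let $B$ be the Euclidean unit ball. The feasible region $S$ is a compact convex set with
$$B\subseteq S\subseteq RB, \tag{2.1}$$
where $R$ is known. For a convex body $G$ with the origin in its interior, write $\|x\|_G=\inf\{t>0:x\in tG\}$.

*Shooting a ray* at $z\neq0$ returns the hit point $z/\|z\|_S$ and an inequality $a^Tx\le1$ that is valid on $S$ and tight at the hit point. We call this the constraint struck. If $z\notin S$, then $z$ violates it. We count rays and arithmetic operations on real numbers.

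For a polyhedron $P\supseteq S$ and an integer $\ell\ge n+1$, put
$$\Delta(P)=\ln\frac{\operatorname{vol}P}{\operatorname{vol}S},\qquad \Delta_\ell=\min\{\Delta(P):P\supseteq S\text{ has at most }\ell\text{ facets}\}. \tag{2.2}$$
The minimum exists by compactness. The competing polytopes need not be formed from the constraints of $S$.

The inputs are $\ell$, a tolerance $\gamma\in(0,1]$, a failure probability $\alpha\in(0,\frac12)$ and a number $\delta>0$. Set
$$\kappa=\frac{\delta}{1+\delta},\qquad \beta=\frac{\gamma}{4\ell(1+\delta)},\qquad \tau=e^{-6}\beta,\qquad H=\lceil\log_2(41n^2R)\rceil. \tag{2.3}$$
There are two versions, which differ in the number $j$ of points averaged.

- (a) *Averaging version:* $1/\delta$ is a positive integer, and $j$ is the least multiple of $1/\kappa$ with $j\ge C_0\kappa^{-2}\ln n$. The absolute constant $C_0$ comes from Theorem 2.
- (b) *Simple version:* $\delta=n$ and $j=1$.

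The method runs in phases $h=0,1,\dots,H$. Each phase before the last has $24\ell$ iterations, and the last has $\lceil6\ell(6+\ln(2/\gamma))\rceil$. Let $K$ be the total number of iterations, and put
$$t_h=1+\frac{2^h}{n},\qquad N_1=\Big\lceil\tau^{-2j}\ln\frac{3K}{\alpha}\Big\rceil,\qquad N_2=\Big\lceil32\,\tau^{-2}\ln\frac{6KN_1}{\alpha}\Big\rceil. \tag{2.4}$$

**Initialization:** Set $P=\mathbb R^n$ and $h=0$.

**Step 1:** Let $Q=P\cap t_hS$. Generate $N_1$ independent points, each the average of $j$ independent uniform points of $Q$.

**Step 2:** Shoot a ray at each average and collect the constraints struck.

**Step 3:** Generate $N_2$ new independent uniform points of $Q$. Add to $P$ a collected constraint violated by the largest number of them.

**Step 4:** If the current phase is complete, increase $h$ by one. Stop and output $P$ if $h>H$. Otherwise return to Step 1.

We add three comments. (1) For a finite linear system in which no halfspace is repeated, each ray almost surely meets the relative interior of a facet. The constraints selected are then nonredundant. (2) The integrality condition in (a) costs nothing, since any $\delta\in(0,1]$ may be replaced by $1/\lceil1/\delta\rceil$. (3) A ray gives a separation oracle for $t_hS$, and hence for $Q$. The body $Q$ can thus be rounded by the ellipsoid method (Grötschel, Lovász and Schrijver [1988]) and sampled by the hit-and-run walk of Smith [1984]. By Lovász and Vempala [2006], a point within total variation distance $\eta$ of uniform then costs a number of rays and operations polynomial in $n$, $K$, $\ln R$ and $\ln(1/\eta)$.

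A random vector is *isotropic* if it has mean zero and identity covariance. A body is isotropic if its uniform distribution is. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The letters $C,C_0,C_1,\dots$ denote absolute constants, all at least 1. We use the Brunn–Minkowski inequality, Prékopa's theorem that marginals and convolutions preserve log-concavity, and the following results.

**(F1)** Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$. An isotropic log-concave density on the line is at most 1. (Grünbaum [1960]; Lovász and Vempala [2007].)

**(F2)** A log-concave density $f$ on $\mathbb R^r$ with covariance $\Sigma$ satisfies
$$(2\pi e)^{-r}\le\|f\|_\infty^2\det\Sigma\le C_1^r.$$
The left inequality holds because the Gaussian maximizes entropy. The right one is the slicing theorem of Klartag and Lehec [2025].

**(F3)** If $G$ is an isotropic convex body, then $\mathrm E\|g\|_G\le C\sqrt{\ln n}$. This is due to Bizeul and Klartag [2025], combined with the third-moment bound of Letwin [2026]. See Bizeul [2026], Theorem 1.2.

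**(F4)** Let $\zeta=m^{-1/2}(Y_1+\dots+Y_m)$, where the $Y_i$ are independent isotropic log-concave vectors in $\mathbb R^n$. Then the support function $F$ of any convex body satisfies
$$\mathrm EF(\zeta)\le C\sqrt{1+\ln(en)/m}\;\mathrm EF(g).$$
This is part of Corollary 1.3 of the preprint RH [2026]. By approximation it holds for support functions of all nonempty compact convex sets.

Two consequences will be needed. First, let $G$ be isotropic, $m\ge\ln(en)$, and $A$ any $n\times n$ matrix. Then
$$\mathrm E\|A\zeta\|_G\le C_3\|A\|_{\rm op}\sqrt{\ln n}. \tag{2.5}$$
Indeed, $\|A\cdot\|_G$ is a support function, so (F4) replaces $\zeta$ by $g$. The vector $\|A\|_{\rm op}\,g$ is distributed as $Ag$ plus an independent centered Gaussian. Jensen's inequality gives $\mathrm E\|Ag\|_G\le\|A\|_{\rm op}\mathrm E\|g\|_G$, and (F3) applies.

Second, for an isotropic log-concave vector $Y$ in any dimension and a convex set $T$,
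$$\Pr(Y\in T)\ge0.8\quad\Longrightarrow\quad T\supseteq0.1B. \tag{2.6}$$
Otherwise $T\subseteq\{x:u^Tx\le0.1\}$ for some unit vector $u$, whereas (F1) gives $\Pr(u^TY>0.1)\ge1/e-0.1>0.2$. In particular, $\|x\|_G\le10|x|$ for an isotropic body $G$.

The first lemma shows that of two large convex subsets of a body, one can be much wider than the other in only a few directions.

**Lemma 1:** Let $G,D\subseteq Q$ be convex bodies, each of volume at least $\tau\operatorname{vol}Q$, with $G$ isotropic. Let $\Sigma$ be the covariance of $D$, and put $C_2=32\pi eC_1$. Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalues exceeding $eC_2$, and let $r=\dim V$. Then
$$\det(\Sigma|_V)\le C_2^r\tau^{-4}\qquad\text{and}\qquad r\le4\ln(1/\tau).$$

**Proof:** We may assume $r\ge1$. Let $f_G,f_D,f_Q$ be the densities of the three uniform distributions after orthogonal projection onto $V$. Then $f_G\le f_Q/\tau$ and $f_D\le f_Q/\tau$.

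Let $x_0$ maximize $f_Q$. Log-concavity gives $\sqrt{f_Q(x)f_Q(x_0)}\le f_Q((x+x_0)/2)$, so $\int\sqrt{f_Q}\le2^r\|f_Q\|_\infty^{-1/2}$. Hence
$$1=\int f_D\le\|f_D\|_\infty^{1/2}\,\tau^{-1/2}\int\sqrt{f_Q}\le2^r\Big(\frac{\|f_D\|_\infty}{\tau\|f_Q\|_\infty}\Big)^{1/2}.$$
Using the left side of (F2) for $f_G$, we obtain
$$\|f_D\|_\infty\ge4^{-r}\tau\|f_Q\|_\infty\ge4^{-r}\tau^2\|f_G\|_\infty\ge4^{-r}\tau^2(2\pi e)^{-r/2}.$$
The right side of (F2) for $f_D$ now gives the determinant bound. The same determinant is at least $(eC_2)^r$, so $e^r\le\tau^{-4}$. ∎

The target set in the next theorem occupies at most a fraction $\kappa^n$ of $Q$. An average finds it far more often than a single point would.

**Theorem 2:** There is an absolute constant $C_0$ with the following property. Let $\kappa,\tau\in(0,\frac12]$. Let $G,D\subseteq Q$ be convex bodies, each of volume at least $\tau\operatorname{vol}Q$, and let $y$ be the centroid of $D$. Suppose that $j\ge C_0\kappa^{-2}\ln n$ and that $\kappa j$ is an integer. Then the average $Z$ of $j$ independent uniform points of $Q$ satisfies
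$$\Pr\big(Z\in\kappa G+(1-\kappa)y\big)\ge\tau^{2j}. \tag{2.7}$$

**Proof:** The statement is affinely invariant, so take $G$ isotropic. Let $\Sigma,V,r$ be as in Lemma 1. Put $j_1=\kappa j$ and $j_2=j-j_1\ge j/2$. For large $C_0$ both exceed $\ln(en)$.

With probability at least $\tau^j$, the first $j_1$ points fall in $G$ and the others fall in $D$. Condition on this event. The points remain independent, and are uniform in $G$ and $D$ respectively. Let $U$ be the average of the first group and $y+\xi$ that of the second. Then
$$Z=\kappa\Big(U+\frac{1-\kappa}{\kappa}\,\xi\Big)+(1-\kappa)y.$$
It therefore suffices that the two independent events $\|U\|_G\le\frac12$ and $\|\xi\|_G\le\kappa/2$ occur.

By (2.5), $\mathrm E\|U\|_G\le C_3\sqrt{(\ln n)/j_1}\le\frac14$ for large $C_0$. The first event thus has probability at least $\frac12$.

For the second, write $\xi=j_2^{-1/2}\Sigma^{1/2}\zeta$, where $\zeta$ is a normalized sum of $j_2$ independent isotropic log-concave vectors. Split $\xi=\xi'+\xi''$ with $\xi'\in V^\perp$ and $\xi''\in V$. On $V^\perp$ the eigenvalues of $\Sigma$ are at most $eC_2$. So (2.5) gives, for large $C_0$,
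$$\mathrm E\|\xi'\|_G\le C_3\sqrt{eC_2(\ln n)/j_2}\le\kappa/40.$$
Hence the event $\mathcal A=\{\|\xi'\|_G\le\kappa/4\}$ has probability at least $0.9$. If $r=0$, this is all we need.

Suppose $r\ge1$. We must make $\xi''$ small without losing $\mathcal A$. Let $Y$ be the projection of $\zeta$ onto $V$, which is isotropic and log-concave. Define $f$ on $V$ as the marginal of the density of $\zeta$ restricted to $\mathcal A$, so that
$$\Pr(\mathcal A,\ Y\in W)=\int_Wf\qquad\text{for all Borel }W\subseteq V.$$
The event $\mathcal A$ is a convex condition on $\zeta$, so $f$ is log-concave by Prékopa's theorem.

Let $B_V$ be the unit ball of $V$, and set
$$\theta=\frac1{20\operatorname{vol}(\sqrt{20r}\,B_V)},\qquad T=\{f\ge\theta\}.$$
The set $T$ is convex. Since $\mathrm E|Y|^2=r$,
$$\int_{V\setminus T}f\le\Pr(|Y|>\sqrt{20r})+\theta\operatorname{vol}(\sqrt{20r}\,B_V)\le0.1.$$
Thus $\Pr(Y\in T)\ge\int_Tf\ge0.8$, and (2.6) shows that $f\ge\theta$ throughout $0.1B_V$.

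The ellipsoid $W=\{x\in V:|\Sigma^{1/2}x|\le0.1\}$ lies in $0.1B_V$, because the eigenvalues of $\Sigma$ on $V$ exceed 1. Using Lemma 1 and $r\le n$, we find
$$\Pr(\mathcal A,\ Y\in W)\ge\theta\operatorname{vol}W=\frac{(2000r)^{-r/2}}{20\sqrt{\det(\Sigma|_V)}}\ge\frac{\tau^2}{20}(2000C_2n)^{-r/2}\ge\frac1{20}\,\tau^{2+2\ln(2000C_2n)}.$$
When $Y\in W$ we have $\|\xi''\|_G\le10|\xi''|\le j_2^{-1/2}\le\kappa/4$. Together with $\mathcal A$, this gives $\|\xi\|_G\le\kappa/2$.

In all cases the probability in (2.7) is at least $\frac1{40}\tau^{\,j+2+2\ln(2000C_2n)}$. Finally $\frac1{40}\ge\tau^6$, and $j\ge8+2\ln(2000C_2n)$ for large $C_0$. ∎

Inequality (2.7) also holds for the simple version, with $\tau$ as in (2.3). There $j=1$ and $\kappa=n/(n+1)$. The target set lies in $Q$ and occupies a fraction at least $\kappa^n\tau\ge\tau/e\ge\tau^2$ of it.

We next show that a ray aimed at a suitable target of this kind must strike a useful constraint. For the rest of the section, volume is measured in units of $\operatorname{vol}S$.

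**Lemma 3:** For either version there is a number $v\ge1$, not depending on $Q$, such that
$$\ln v\le(1+\delta)\Delta_\ell+\gamma/2 \tag{2.8}$$
and the following holds. Let $Q\supseteq S$ be a convex body with $v+\gamma/2\le\operatorname{vol}Q\le e^6$. Shoot a ray at the average of $j$ independent uniform points of $Q$. With probability at least $\tau^{2j}$, the constraint struck removes from $Q$ a volume of at least $(\operatorname{vol}Q-v)/(e\ell)$.

**Proof:** Write an optimal polytope in (2.2) as $\{x:u_i(x)\ge0,\ i=1,\dots,\ell\}$, with nonconstant affine functions $u_i$. Choose $w_i>0$ so that the cap
$$G_i=\{x\in S:u_i(x)\le w_i\}$$
has volume $\beta$. Define
$$P(\lambda)=\{x:u_i(x)\ge-\lambda w_i\text{ for all }i\},\qquad v=\operatorname{vol}P(\delta).$$
Then $P(0)$ is the optimal polytope, $v\ge1$, and $\operatorname{vol}P(-1)\ge1-\ell\beta$.

Since $(1-\kappa)\delta=\kappa$, we have $(1-\kappa)P(\delta)+\kappa P(-1)\subseteq P(0)$. The Brunn–Minkowski inequality gives
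$$(1-\kappa)\ln v+\kappa\ln(1-\ell\beta)\le\Delta_\ell.$$
As $\ell\beta\le\frac14$, it follows that $\ln v\le(1+\delta)\Delta_\ell+2\delta\ell\beta$. This implies (2.8).

The $\ell$ sets $D_i=\{x\in Q:u_i(x)\le-\delta w_i\}$ cover $Q\setminus P(\delta)$. Fix $i$ with
$$\operatorname{vol}D_i\ge\frac{\operatorname{vol}Q-v}{\ell}\ge\frac{\gamma}{2\ell}\ge\beta.$$
The centroid $y$ of $D_i$ satisfies $u_i(y)<-\delta w_i$. Both $G_i$ and $D_i$ have volume at least $\beta\ge\tau\operatorname{vol}Q$. By (2.7), with probability at least $\tau^{2j}$ the average has the form $Z=\kappa x+(1-\kappa)y$ with $x\in G_i$. In that case
$$u_i(Z)<\kappa w_i-(1-\kappa)\delta w_i=0.$$
Hence $Z\notin S$, and $Z$ violates the constraint struck. The point $x\in S$ satisfies that constraint, so $y$ violates it. By (F1), the constraint removes at least a fraction $1/e$ of $D_i$. ∎

We can now justify the stopping rule in Step 4.

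**Theorem 4:** Let $S$ satisfy (2.1). The method outputs a polyhedron $P\supseteq S$ defined by at most $K=O(\ell\ln(nR/\gamma))$ struck constraints.

- (a) If $\Delta_\ell\le1$, the averaging version achieves $\Delta(P)\le(1+\delta)\Delta_\ell+\gamma$ with probability at least $1-\alpha$. The number of rays and operations is
$$(\ell/\gamma)^{O(\delta^{-2}\ln n)}\,\big(\ln(2R/\alpha)\big)^{O(1)}.$$
- (b) If $(n+1)\Delta_\ell\le2$, the simple version achieves $\Delta(P)\le(n+1)\Delta_\ell+\gamma$ with probability at least $1-\alpha$. The number of rays and operations is polynomial in $\ell$, $1/\gamma$ and $\ln(R/\alpha)$.

**Proof:** In both cases $(1+\delta)\Delta_\ell\le2$, so $v\le e^{5/2}$ by (2.8). Assume for now that all points are exactly uniform.

*One iteration.* Suppose that $v+\gamma/2\le\operatorname{vol}Q\le e^6$ at its start. By Lemma 3 and (2.4), except with probability $\alpha/(3K)$, some collected constraint removes a volume of at least $(\operatorname{vol}Q-v)/(e\ell)$. As a fraction of $Q$, this is at least $\gamma/(2e^7\ell)\ge\tau/2$.

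By Hoeffding's inequality, except with probability $\alpha/(3K)$, Step 3 estimates the fraction removed by every collected constraint to within $\tau/8$. The constraint chosen then removes at least half as much as the best one collected. Since $2e<6$, the new body $Q'$ satisfies
$$\operatorname{vol}Q'-v\le\Big(1-\frac1{6\ell}\Big)(\operatorname{vol}Q-v). \tag{2.9}$$
With probability at least $1-2\alpha/3$, (2.9) holds in every iteration that starts in the stated range. Assume that it does.

*The phases.* We claim that each phase starts with $\operatorname{vol}Q\le e^6$. In phase 0 we have $\operatorname{vol}Q=(1+1/n)^n\le e$. Suppose the claim holds for a phase $h<H$. The volume does not increase during the phase, so (2.9) shows that at its end
$$\operatorname{vol}Q\le v+\max\{\gamma/2,\ e^6e^{-4}\}\le e^{5/2}+e^2<e^3.$$
Now $t_h=(1+t_{h+1})/2$ and $S\subseteq P$. Hence
$$\tfrac12S+\tfrac12(P\cap t_{h+1}S)\subseteq P\cap t_hS.$$
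By Brunn–Minkowski, $\operatorname{vol}(P\cap t_{h+1}S)\le\operatorname{vol}(P\cap t_hS)^2\le e^6$. This proves the claim.

In the last phase, (2.9) brings $\operatorname{vol}Q$ down to at most $v+\gamma/2$. Since $v\ge1$, (2.8) gives
$$\ln\operatorname{vol}Q\le(1+\delta)\Delta_\ell+\gamma\le3.$$

*At termination $P=Q$.* Let $0\ne x\in Q$, and let $\omega$ be the $(n-1)$-dimensional volume of the projection of $S$ along $x$. Then $\operatorname{vol}S\le2R\omega$. The length of the chords of $Q$ parallel to $x$ is a concave function on the projection of $Q$, and is at least $|x|$ at the origin. Hence $\operatorname{vol}Q\ge|x|\omega/n$. It follows that
$$|x|\le2e^3nR<41nR<t_H.$$
So $Q=P\cap t_HS$ lies in the interior of $t_HS$. As $P$ is convex, $P=Q$.

*Cost.* The method uses $K(jN_1+N_2)$ points. Generate each within total variation distance $\alpha/(3K(jN_1+N_2))$ of uniform. A coupling with the exact method shows that this adds at most $\alpha/3$ to the failure probability. Step 3 takes $O(nN_1N_2)$ further operations per iteration. The stated bounds follow from (2.3), (2.4), comment (3) and $n<\ell$. ∎

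Only the sharp exponent depends on (F3) and (F4). Theorem 1.5 of Bizeul and Klartag [2025], which includes the upper estimate of Eldan and Lehec [2014], already gives (2.5) with $\ln^2n$ in place of $\sqrt{\ln n}$. The same proof, with $j$ increased accordingly, then yields Theorem 4(a) with exponent $O(\delta^{-2}\ln^4n)$.

## 3. RESULTS ON HARD TEST PROBLEMS

The lower bounds use none of (F2)–(F4). They apply to all randomized adaptive methods, with unlimited computation, and we allow queries of three kinds.

- A *line* is answered by the end points of its chord in $S$, if it meets $S$, and a tight constraint at each.
- A *point* is answered by "feasible" or by a violated constraint.
- A *linear objective* is answered by an optimal point.

Rays are a special case of the first kind. Where several answers are correct, the choice among them is part of the problem instance. The output may be any linear system.

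Throughout this section $n$ exceeds a sufficiently large absolute constant, and $d=n-1$. Let $o$ be the center of $[0,1]^d$. To a concave piecewise linear function $\varphi:[0,1]^d\to[0,1]$ we associate the polytope
$$S[\varphi]=\{(x,t):x\in[0,1]^d,\ -1\le t\le\varphi(x)\}. \tag{3.1}$$
Its volume is $1+\mathrm E\varphi(x)$, with $x$ uniform in the cube. After a translation and a dilation that do not depend on $\varphi$, it satisfies (2.1) with $R=n$.

Each test problem has the form $S=S[\varphi_0]\cap S[\varphi_1]$. The function $\varphi_0$ is fixed and has very many pieces. The function $\varphi_1$ has few pieces and depends on a *hidden list* of $u$ distinct indices, drawn uniformly at random from $\{1,\dots,d\}$. The constraints that matter belong to $\varphi_1$, but $\varphi_0$ screens them from view.

**Lemma 5:** Let $k,m$ be positive integers with $euk/(md)\le n^{-1/3}$. Suppose that for each $x$ there is a set $I(x)$ of $k$ indices, not depending on the list, such that $\varphi_1(x)\ge\varphi_0(x)$ whenever fewer than $m$ hidden indices lie in $I(x)$. Then for every method making at most $n^{m/4}$ queries there is an instance on which, with probability at least $2/3$, the output either fails to contain $S$ or contains all of $S[\varphi_0]$.

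**Proof:** A fixed point of $S[\varphi_0]$ lies outside $S$ with probability at most
$$\binom um\Big(\frac kd\Big)^m\le\Big(\frac{euk}{md}\Big)^m\le n^{-m/3}.$$
Fix an oracle for $S[\varphi_0]$, and let the oracle for $S$ repeat its answer whenever that answer is correct for $S$. Since $S\subseteq S[\varphi_0]$, an answer remains correct provided that at most two specified points of $S[\varphi_0]$ lie in $S$. These are the end points of the chord, the feasible query point, or the optimal point.

Fix the random choices of the method and run it on $S[\varphi_0]$ for at most $n^{m/4}$ queries. Mark the points just specified. If there is an output that does not contain $S[\varphi_0]$, also mark one point of $S[\varphi_0]$ outside it. The marked points do not depend on the list. They all lie in $S$ except with probability
$$(2n^{m/4}+1)\,n^{-m/3}\le\tfrac13.$$
When they do, the run on $S$ is identical, and its output either contains $S[\varphi_0]$ or omits a point of $S$. Averaging over the random choices of the method, and then selecting a list, proves the lemma. ∎

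**Lemma 6:** Suppose that $\varphi_0$ has Lipschitz constant $L$, and that $P\supseteq S[\varphi_0]$ is defined by $N$ inequalities. Then for every $\rho>0$,
$$\operatorname{vol}P\ge1+\varphi_0(o)-L\rho-Ne^{-2\rho^2}. \tag{3.2}$$

**Proof:** Put $\theta=\varphi_0(o)-L\rho\le1$. Since $P$ contains $[0,1]^d\times[-1,0]$, we may assume $\theta>0$.

Suppose one of the inequalities removes a fraction $a>0$ of the box $[0,1]^d\times[0,\theta]$. The centroid $(y,t)$ of the removed part violates that inequality, so it is not in $S[\varphi_0]$. Thus $\varphi_0(y)<t\le\theta$, and hence $|y-o|>\rho$.

Let $w$ be the unit vector in the direction of $y-o$. Jensen's inequality on the removed part, followed by Hoeffding's lemma, gives
$$a\,e^{4\rho^2}\le\mathrm E\exp\big(4\rho\,w^T(x-o)\big)\le e^{2\rho^2}.$$
So $a\le e^{-2\rho^2}$. Summing over the $N$ inequalities proves (3.2). ∎

The first family shows that both factors in the exponent of Theorem 4(a) are needed.

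**Theorem 7:** There is an absolute constant $c>0$ with the following property. Let $0<\delta\le10^{-4}$ and $4n\le\ell\le\exp(\delta^2\sqrt n)$. For every method making at most $\ell^{\,c\,\delta^{-2}\ln n}$ queries, there is an instance with $\Delta_\ell\le\ln2$ on which the method has probability at most $1/3$ of producing a polyhedron $P\supseteq S$, defined by at most $\ell^2$ inequalities, with
$$\Delta(P)\le\Delta_\ell+2\delta.$$

**Proof:** Let $s$ be the largest multiple of 2400 not exceeding $10^{-4}\delta^{-2}$. Then $s\ge\frac12\cdot10^{-4}\delta^{-2}$. Set
$$p=\lfloor\log_2\ell\rfloor-1,\qquad q=ps,\qquad m=q/2400,\qquad k=2400q,\qquad u=2q.$$
We have $\ln\ell\le p\le1.45\ln\ell$, and therefore $u\le k\le\delta^{-2}\ln\ell\le\sqrt n$.

Write $z=x-o$ and define
$$\varphi_0(x)=1-\max_{|I|\le k,\ |J|\le m}\Big(\frac1k\sum_{i\in I}z_i+\frac1q\sum_{i\in J}z_i\Big),$$
where $I$ and $J$ may be empty. Divide the hidden list into $p$ pairs of blocks, each block of size $s$. Let $\mathcal T$ consist of the $2^p$ sets obtained by taking one block from each pair. Each has $q$ elements. Define
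$$\varphi_1(x)=\min\Big\{1,\ 1-\max_{T\in\mathcal T}\frac1q\sum_{i\in T}z_i\Big\}.$$
Both functions take values in $[0,1]$. The polytope $P^*=S[\varphi_1]$ is defined by $2n+2^p\le\ell$ inequalities. Since $\operatorname{vol}P^*\le2$ and $\operatorname{vol}S\ge1$, we have $\Delta_\ell\le\Delta(P^*)\le\ln2$.

*The hidden constraints are screened.* Let $I(x)$ index the $k$ largest coordinates of $z$, with ties broken by index. Put $\mu=\frac1k\sum_{i\in I(x)}\max\{z_i,0\}$. Then $\mu\ge0$, and $z_i\le\mu$ for every $i\notin I(x)$. If fewer than $m$ hidden indices lie in $I(x)$, each $T\in\mathcal T$ satisfies
$$\frac1q\sum_{i\in T}z_i\le\mu+\frac1q\sum_{i\in T\cap I(x)}z_i\le1-\varphi_0(x).$$
Thus $\varphi_1(x)\ge\varphi_0(x)$. Also $euk/(md)\le4800e\sqrt n/d\le n^{-1/3}$. So Lemma 5 applies, and $n^{m/4}\ge\ell^{\,c\,\delta^{-2}\ln n}$ with $c=10^{-9}$.

*The hidden constraints reduce the volume.* Let $W$ be the difference between the sums of $z$ over the two blocks of a pair. It is a sum of $2s$ independent uniform variables on $[-\frac12,\frac12]$. Hence $\mathrm EW^2=s/6$ and $\mathrm EW^4\le3(s/6)^2$. Hölder's inequality gives $\mathrm E|W|\ge\sqrt{s/18}$. The larger of the two block sums has mean $\frac12\mathrm E|W|$. Therefore
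$$\operatorname{vol}P^*\le2-\frac{p}{2q}\sqrt{\frac{s}{18}}\le2-\frac1{9\sqrt s}.$$

*The visible constraints cannot replace them.* We have $\varphi_0(o)=1$, and $\varphi_0$ has Lipschitz constant
$$L=k^{-1/2}+\sqrt m/q=2(2400q)^{-1/2}.$$
Apply Lemma 6 with $N\le\ell^2$ and $\rho^2=\frac32\ln\ell\le\frac32p$. Then $L\rho\le1/(20\sqrt s)$. Also $Ne^{-2\rho^2}\le1/\ell\le1/(100\sqrt s)$, because $100\sqrt s\le1/\delta\le n^{1/4}$. So any $P\supseteq S[\varphi_0]$ with at most $\ell^2$ inequalities satisfies
$$\operatorname{vol}P-\operatorname{vol}P^*\ge\Big(\frac19-\frac1{20}-\frac1{100}\Big)\frac1{\sqrt s}\ge\frac1{20\sqrt s}.$$
Since $\operatorname{vol}P^*\le2$,
$$\Delta(P)-\Delta_\ell\ge\ln\Big(1+\frac1{40\sqrt s}\Big)>\frac1{50\sqrt s}\ge2\delta.$$
Lemma 5 completes the proof. ∎

The second family shows that even a coarse approximation is expensive, and that a much longer output does not help.

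**Theorem 8:** Let $4n\le\ell\le\exp(n^{1/3})$, and let $b$ be an integer with $2\le b\le n^{1/8}$. For every method making at most $\ell^{\,\ln n/(16\ln b)}$ queries, there is an instance with $\Delta_\ell\le2/b$ on which the method has probability at most $1/3$ of producing a polyhedron $P\supseteq S$, defined by at most $\exp(\sqrt n/10)$ inequalities, with $\Delta(P)\le1/5$.

**Proof:** Set
$$q=\Big\lfloor\frac{\ln(\ell/2)}{\ln b}\Big\rfloor,\qquad u=qb,\qquad m=\lceil q/2\rceil,\qquad k=\lfloor\sqrt n\rfloor.$$
Then $u\le d$ and $q\ge\ln\ell/(2\ln b)$.

Let $I(x)$ index the $k$ smallest coordinates of $x$, with ties broken by index, and let $\varphi_0(x)$ be their average. Divide the hidden list into groups $T_1,\dots,T_q$ of size $b$, and define
$$\varphi_1(x)=\min\Big\{1,\ \frac2q\sum_{\nu=1}^q\min_{i\in T_\nu}x_i\Big\}.$$
The polytope $S[\varphi_1]$ is defined by $2n+b^q\le\ell$ inequalities. Its volume is at most $1+2/(b+1)$, so $\Delta_\ell\le2/b$.

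If fewer than $m$ hidden indices lie in $I(x)$, then more than half the groups avoid $I(x)$. The minimum in each such group is at least $\varphi_0(x)$, so $\varphi_1(x)\ge\varphi_0(x)$. Moreover $euk/(md)\le2en^{5/8}/d\le n^{-1/3}$. Thus Lemma 5 applies, and $n^{m/4}\ge\ell^{\,\ln n/(16\ln b)}$.

Now apply Lemma 6 with $\varphi_0(o)=\frac12$, $L=k^{-1/2}$ and $\rho=\sqrt k/4$. Any $P\supseteq S[\varphi_0]$ with at most $\exp(\sqrt n/10)$ inequalities has
$$\operatorname{vol}P\ge\tfrac54-\exp(\sqrt n/10-k/8).$$
The $k$th smallest coordinate has mean $k/n$, so $\operatorname{vol}S\le1+k/n$. Since $\ln\frac54>\frac15$, we get $\Delta(P)>\frac15$ for large $n$. ∎

In both families the good polytope $S[\varphi_1]$ is a subsystem of the given constraints. The lower bounds thus persist if one competes only with subsystems.

**Corollary 9:** Consider regions satisfying (2.1) with $R=n$, and methods that succeed with probability at least $2/3$.

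- (i) Let $0<\delta\le10^{-4}$ and $4n\le\ell\le\exp(\delta^2\sqrt n)$. Given $\Delta_\ell\le1$, the task is to find at most $\ell^2$ valid inequalities with error at most $(1+\delta)\Delta_\ell+\delta$. The worst-case number of queries needed is $\ell^{\,\Theta(\delta^{-2}\ln n)}$.
- (ii) Suppose a method, in time polynomial in $\ell$ and $1/\gamma$, finds valid inequalities with error at most $M(n)\Delta_\ell+\gamma$ whenever $M(n)\Delta_\ell\le2$, where $M(n)\ge1$. Then $M(n)\ge n^{\Omega(1)}$. The value $M(n)=n+1$ is attainable.

**Proof:** (i) Use Theorem 4(a) with $\gamma=\delta$ and $\alpha=\frac13$. Here $1/\delta\le\ell$, so $K=O(\ell\ln\ell)\le\ell^2$ and the cost is $\ell^{O(\delta^{-2}\ln n)}$. The lower bound is Theorem 7, since $(1+\delta)\Delta_\ell+\delta\le\Delta_\ell+2\delta$.

(ii) Take $\ell=4n$, $\gamma=\frac1{10}$ and $b=\lceil20M(n)\rceil$. If $b>n^{1/8}$, the bound holds. Otherwise the method attains error at most $\frac15$ on the instances of Theorem 8. Its polynomial running time then forces $\ln n/\ln b=O(1)$. The last statement is Theorem 4(b). ∎

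## 4. CONCLUSION

Random rays can recover a short and nearly sufficient description of a convex region, whenever one exists, without information about facet sizes. Theorem 4 and Corollary 9 determine the cost of doing so to within a constant in the exponent, over the range of parameters given there.

The method applies wherever rays can be traced. Examples are convex quadratic systems, linear matrix inequalities, convex hulls of given points, and projections of polytopes. In the last two cases each ray is a linear program. If instead the constraints are linear and listed explicitly, all of them can be submitted to Step 3. Lemma 3 shows that the list contains a good one, so the guarantee of Theorem 4(a) then holds in time polynomial in the length of the list, $\ell$, $1/\gamma$ and $\ln(R/\alpha)$. The quasi-polynomial cost is the price of having to find the constraints.

Three questions remain. First, Theorem 8 suggests that a loss of a factor $M$, for $M$ between a constant and a power of $n$, should cost $\ell^{\Theta(\ln n/\ln M)}$. We have no matching upper bound for growing $M$. Second, we do not know whether the logarithmic factor in the number of constraints can be removed at the same computational cost. Third, our guarantee concerns volume only. A solution optimal for the reduced system must still be checked for feasibility, and a corresponding theory for objective values is open.
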